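# All Competitive Algorithms for Online Knapsack and Matching, and How to Learn Among Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven design of online algorithms fixes a class of policies with a worst-case guarantee and uses past instances to choose among them. Existing classes are small parametric families, and tuning the parameter weakens the guarantee. We determine the largest possible class. For fractional online knapsack, online matching and electric vehicle admission control, an algorithm achieves a given competitive ratio if and only if an explicit convex function of its state never becomes positive (for matching, up to the value of one item). This class is rich enough that learning need not weaken the guarantee at all. For any $K$ unweighted matching instances, a single $(1-1/e)$-competitive algorithm earns a $1-1/e+\Omega(1/\log 2K)$ fraction of the optimum on each. This is tight up to a factor $\log\log K$, and no constant gain is possible from advice, even when the advice is a perfect matching. We also give efficient no-regret learners that need no dispersion assumption.

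## 1 Introduction

An algorithm with the best competitive ratio is built for inputs that its user may never see. A user who has records of earlier inputs would like to keep the guarantee and do better on inputs like those.

One response is to give the algorithm untrusted advice and trade its worst-case ratio against its performance when the advice is good [4, 5]. Zeynali, Sun, Hajiesmaili and Wierman [1] proposed another, based on data-driven algorithm design [2, 3]. They call an algorithm *$\phi$-degraded* if its competitive ratio is within a factor $\phi$ of a baseline. They construct one-parameter families of such algorithms and learn the parameter from data. They name two obstacles, choosing the right class and bounding the ratio of all its members, and they leave regret bounds for knapsack open.

The right class, if one could work with it, is the class of *all* $\phi$-degraded algorithms. Its members may depend on the history in any way, and membership is a condition on infinitely many inputs. We show that this class nevertheless has a simple description.

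More formally, an algorithm is *$\rho$-competitive* if $\mathsf{ALG}\ge\rho\,\mathsf{OPT}$ on every instance. Our baseline is the best possible ratio $\rho^*$, so $\phi$-degraded means $\rho$-competitive for $\rho=\rho^*/\phi$. A *state* consists of the items $\mathcal I$ seen so far and the decisions made on them. Its *deficit* is
$$W=\inf_{A}\ \sup_{\mathcal J}\ \big[\rho\,\mathsf{OPT}(\mathcal I\mathcal J)-\mathsf{ALG}(\mathcal I\mathcal J)\big],$$
where $A$ ranges over online algorithms that take over from the state and $\mathcal J$ over finite, possibly empty, continuations. A state is *safe* if some $A$ keeps the bracket nonpositive. An algorithm is $\phi$-degraded exactly when it visits only safe states, so the task is to compute $W$.

Items are divisible throughout, which is the limit of the small-weight assumption of [1]. Algorithms are deterministic. For knapsack and matching, randomized algorithms are covered by taking their expected decisions.

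**Summary of contributions.** After a warm-up on one-way trading (Section 2), we compute $W$ exactly for online knapsack (Section 3), and up to the value of one item for online matching (Section 4). It follows that every competitive matching algorithm has a primal-dual proof of one fixed form. Such formulas cannot be taken for granted: with many knapsacks and small items, recognizing safe states is coNP-hard.

We then ask what the full class offers when $\phi=1$. There the knapsack family of [1] has a single member, and the matching algorithms of [5] ignore their advice. We prove that optimal matching algorithms can beat $1-1/e$ by an absolute constant on any given instance, and by $\Omega(1/\log 2K)$ on any $K$ given instances at once. We also prove that advice cannot do this. This gives a precise form to the view in [1] that learning from instances offers more than following advice.

Section 5 shows how to optimize and learn within the full class. Section 6 treats the electric vehicle problem of [1], and extends the characterization to every separable concave allocation problem with a divisible resource. Related work and proofs are in the appendices.

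## 2 Warm-up: The One-Way Trading Problem

A seller holds one unit of a good and sees prices in $[L,U]$. Suppose she has sold $z$ units for revenue $V$, and the best price so far is $q$. The adversary can stop now, or raise the price slowly and stop later. The state survives both threats exactly when
$$V\ \ge\ \rho\max\big\{q,\ Ue^{-(1-z)/\rho}\big\}.$$
This is the threat-based reasoning of [6, 7], and is also a special case of Theorem 3.1.

The inequality is convex in the decisions, and it describes all $\phi$-degraded algorithms. It therefore gives a *shield*: follow any proposed decision that leads to a safe state, and otherwise take some safe decision. The shield makes every policy $\phi$-degraded, and it never changes a policy that already is.

Here the past items matter only through $q$. In the problems below, the whole history matters.

## 3 The Online Knapsack Problem

In the online knapsack problem (OKP), item $i$ has weight $w_i$ and value density $d_i\in[L,U]$. On its arrival, the algorithm irrevocably packs part of it into a knapsack of capacity 1. With $\gamma=U/L$, the best ratio is $\rho^*=1/(1+\ln\gamma)$ [8].

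### 3.1 The Largest Competitive Policy Class for OKP

Consider a state with load $z$ and value $V$. Line up all items seen so far by decreasing density. Let $d(s)$ be the density at cumulative weight $s$, with $d(s)=0$ beyond the last item, and put $q_p(s)=\max\{p,d(s)\}$.

**Theorem 3.1.** *The deficit of a state of OKP is*
$$W=\max_{p\in\{0\}\cup[L,U]}\left\{\rho\int_0^1\Big(q_p(s)+p\ln\frac{U}{q_p(s)}\Big)ds-V-p(1-z)\right\},$$
*where the logarithmic term is zero for $p=0$. The state is safe if and only if $W\le0$.*

The expression is concave in $p$, so it is easy to maximize. It is affine in the decisions, so the safe amounts of a new item form an interval.

To see what is gained, let the first item have density $U$ and weight $\rho^*$. Let unit-weight items follow, with densities rising slowly from $L$ to $U$. The only 1-degraded algorithm in the family of [1] earns at most about $2U/(1+\ln\gamma)$. But once the first item is packed, every later state is safe. Another 1-degraded algorithm can therefore wait, and earn $\mathsf{OPT}=U$.

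## 4 The Online Multiple Knapsack and Matching Problems

In the online multiple knapsack problem (OMKP) there are $N$ knapsacks of capacity 1. Item $i$ has weight $w_i$ and a set of eligible knapsacks, and earns $d_{ij}\in[L,U]$ per unit in knapsack $j$. *Online matching* is the case in which every $w_i=1$. Either problem is *unweighted* if $L=U=1$.

A *packing* $\mu$ is a feasible offline solution for the items seen so far. It has amounts $\mu_{ij}$, loads $\mu_j=\sum_i\mu_{ij}$ and value $\mathrm{val}(\mu)$.

### 4.1 The Largest Competitive Policy Class for Matching

Let $z_L=1-\rho\ln\gamma$, and define
$$\psi(z)=\begin{cases}Le^{z-z_L}&z\le z_L,\\ Ue^{-(1-z)/\rho}&z\ge z_L,\end{cases}\qquad g_0(z)=\max_{d\in[L,U]}\big[\rho d-(d-\psi(z))^+\big],\qquad g=\max\{g_0,0\}.\tag{1}$$
The maximum is attained at $d=\max\{L,\psi(z)\}$. Hence $g_0'=\psi$, the function $g$ is convex and nondecreasing, and $g(1)=\rho U$. For a state with loads $z_j$ and value $V$, put
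$$\Pi=\max_{\mu}\Big\{\rho\,\mathrm{val}(\mu)+\sum_j(1-\mu_j)\,g(z_j)\Big\}-V.\tag{2}$$
This is one maximum-weight flow computation.

**Theorem 4.1.** *In OMKP, every arriving item admits an efficiently computable decision that does not increase $\Pi$, and so $W\le\Pi$. In online matching, also $W\ge\Pi-\rho U$.*

Thus the history graph enters only through one offline problem. The adversary packs the past items, and each knapsack it leaves free is worth $g(z_j)$ to it. At the empty state, the condition $g(0)=0$ recovers the known optimal ratio for large $N$ [11], the root of
$$\rho^*\ln\gamma-\ln(1-\rho^*)=1.\tag{3}$$
Linear programming duality turns the theorem into a converse of the online primal-dual method.

**Corollary 4.2.** *A matching algorithm satisfies $\mathsf{ALG}\ge\rho\,\mathsf{OPT}-O(1)$ if and only if, in every state it reaches, there are $u_i\ge0$ and $p_j\ge g(z_j)$ with*
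$$u_i+p_j\ge\rho\,d_{ij}\ \text{ for all eligible pairs},\qquad \sum_iu_i+\sum_jp_j\le V+O(1).$$
*The constants are independent of $N$ and of the instance.*

Theorems 3.1 and 4.1 cover one knapsack with arbitrary items and many knapsacks with unit items. Their common generalization is intractable.

**Theorem 4.3.** *Deciding whether a state of unweighted OMKP is safe for $\rho=1/2$ is coNP-hard.*

### 4.2 Learning without Degradation

In the unweighted case $\rho^*=1-1/e$, and water-filling is optimal. One might expect that keeping this ratio forces an algorithm to perform like water-filling on some hard instance. No such instance exists.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For any $K$ instances of unweighted OMKP, some algorithm is $(1-1/e)$-competitive on all instances and satisfies*
$$\mathsf{ALG}\ \ge\ \Big(1-\frac1e+\frac{c}{\log_2(16K)}\Big)\mathsf{OPT}$$
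*on each of the $K$ instances. The gain cannot be improved beyond $O(\log\log K/\log K)$.*

The proof gives $c=2.5\cdot10^{-7}$, which we have not tried to optimize. For any given instances, the best possible gain can be computed as in Corollary 5.1.

The gain has a simple source. A classical analysis fixes $u_i$ when item $i$ arrives, whereas (2) lets the dual be recomputed. Suppose the algorithm gives slightly more to a knapsack that the expected instance will not request again. This has a second-order cost. Later it allows $u_i$ to fall, which is a first-order return that can be reinvested.

This requires knowledge of the instance, and knowledge of its solution is not enough. In the advice model of [5], each item may come with a recommended knapsack.

**Theorem 4.5.** *Suppose an unweighted matching algorithm satisfies $\mathsf{ALG}\ge(1-1/e)\mathsf{OPT}-O(1)$ under all advice. For every $\varepsilon>0$ there is an instance on which the advice is a perfect matching and $\mathsf{ALG}\le(1-1/e+\varepsilon)\mathsf{OPT}$.*

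## 5 Learning within the Largest Class

This section applies to OKP, online matching, and the charging problem of Section 6. In each, safety is a convex condition on the decisions. For matching, read "safe" as $\Pi\le\rho U$. This admits every $\phi$-degraded algorithm, and it costs an additive $\rho U$ in our own guarantee. Running times are stated up to the usual numerical error of convex optimization and sampling.

**Corollary 5.1.** *Given $K$ instances with probabilities, an algorithm that maximizes expected value among all $\phi$-degraded algorithms can be found in polynomial time. The same holds for maximizing the least value of $\mathsf{ALG}/\mathsf{OPT}$ over these instances.*

Indeed, merge common prefixes of the instances into a tree, assign one decision to each node, and require every resulting state to be safe. Every $\phi$-degraded algorithm gives a feasible point of this convex program. Conversely, the shield extends every feasible point to a $\phi$-degraded algorithm.

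Now let $M$ instances, fixed by an adversary, arrive in rounds. The learner runs one algorithm per round and then sees the whole instance. The reward of a round is $\mathsf{ALG}/\mathsf{OPT}$.

**Theorem 5.2.** *There are polynomial-time learners that run a $\phi$-degraded algorithm in every round and have the following guarantees.*

*(a) Suppose at most $K$ distinct instances occur, and only their number is known in advance. Then the regret against all $\phi$-degraded algorithms is at most $\sqrt{KM}$.*

*(b) Let $\phi>1$ and $B\ge1$. Let $A_1,\dots,A_D$ be arbitrary black-box algorithms, of which $A_1$ is $\rho^*$-competitive. For $\theta\in[-B,B]^D$, let $A_\theta$ propose the linear combination of their decisions with coefficients $\theta$. On any sequence of instances, the expected regret against the best $A_\theta$ that is feasible and $\phi$-degraded is at most*
$$1+\sqrt{\tfrac12DM\ln\frac{2BDM}{1-1/\phi}}.$$

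In (b), nobody needs to know which $A_\theta$ are competitive. The bound does not depend on the number of items or knapsacks, and it needs no dispersion condition.

## 6 Case Study

In the admission control problem of [1], a charging station has unit power over the horizon $[0,1]$. Each electric vehicle (EV) has a time window, an energy demand and a value density in $[L,U]$. Vehicles are presented in order of arrival time, and the station commits to each schedule on arrival. We let time be continuous and schedules be step functions.

**Theorem 6.1.** *Let $a$ be the latest arrival time, $z(t)$ the committed power and $V$ the committed value. Then*
$$W=\max_\mu\Big\{\rho\,\mathrm{val}(\mu)+\int_a^1\big(1-|\mu(t)|\big)\,g(z(t))\,dt\Big\}-V,$$
*where $\mu$ ranges over offline schedules of the vehicles seen so far and $|\mu(t)|$ is the power it uses at time $t$. The state is safe if and only if $W\le0$.*

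The optimal ratio is therefore given by (3), and it is smaller than $1/(1+\ln\gamma)$. In particular, the latter ratio, stated for this problem in [1, Appendix G], is not attainable. Two slots with $L=U=1$ already show this. Offer one unit for either slot, and then one unit for the fuller slot only. The algorithm earns at most $3/2$ and the optimum is 2.

By Jensen's inequality, averaging schedules between consecutive window endpoints preserves value and safety. The programs of Section 5 are therefore finite. With slotted time, $W\le0$ remains sufficient for safety.

Theorem 6.1 is an instance of a general principle. Let $[0,1]$ be a set of *sites*. Each site holds a *bundle*, a finitely supported nonnegative vector indexed by *types*. Bundles must lie in a convex, downward closed set $X$, and a bundle $x$ earns $f(x)$, where $f$ is bounded and concave. On bundles supported on any fixed finite set of types, we assume that $X$ is compact and $f$ is continuous.

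An item has a weight $w$ and a step function that gives each site $t$ a type $\tau(t)$ or declares it ineligible. The algorithm chooses a step function $\xi\ge0$ on the eligible sites with $\int\xi\le w$, and adds $\xi(t)\mathbf e_{\tau(t)}$ to the bundle $x(t)$. Its value is $\int f(x(t))\,dt$. This includes the divisible-resource versions of AdWords, free disposal, concave returns [20] and convex production costs.

Let $\Gamma$ be the smallest function on $X\times X$ such that

1. $\Gamma(x,\mu)\ge\rho f(\mu)-f(x)$;
2. $\Gamma$ is concave in $\mu$;
3. $\Gamma(x,\mu)\ge\inf_{0\le\xi\le\nu}\Gamma(x+\xi\mathbf e_\tau,\ \mu+\nu\mathbf e_\tau)$ for all $\tau$ and $\nu\ge0$, with both arguments restricted to $X$.

**Theorem 6.2.** *The function $\Gamma$ exists and is convex in $x$. The deficit of every state is*
$$W=\sup_\mu\int_0^1\Gamma(x(t),\mu(t))\,dt,$$
*where $\mu$ ranges over packings of the items seen so far. The state is safe if and only if $W\le0$.*

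## 7 Concluding Remarks

For the problems studied here, a competitive policy class need not be designed by hand. The largest one is convex and tractable, and for matching it leaves room to learn at the optimal ratio.

Several questions remain. We do not know the best constant in Theorem 4.4, even for $K=1$. Our regret bounds cover linear classes, and not nonlinear families such as the thresholds of [1]. We have not treated large indivisible items or online set cover.

## References

[1] A. Zeynali, B. Sun, M. Hajiesmaili, A. Wierman. Data-driven competitive algorithms for online knapsack and set cover. AAAI 2021.

[2] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM J. Comput., 2017.

[3] M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS 2018.

[4] M. Mahdian, H. Nazerzadeh, A. Saberi. Online optimization with uncertain information. ACM Trans. Algorithms, 2012.

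[5] D. Choo, B. Jin, Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252.

[6] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica, 2001.

[7] A. Elenter, S. Angelopoulos, C. Dürr, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. NeurIPS 2024.

[8] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE 2008.

[9] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[10] N. Buchbinder, K. Jain, J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.

[11] W. Ma, D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. Oper. Res., 2020.

[12] T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

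[13] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, D. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412.

[14] S. Balseiro, C. Kroer, R. Kumar. Single-leg revenue management with advice. EC 2023.

[15] S. Li, N. Christianson, T. Li. Prediction-specific design of learning-augmented algorithms. arXiv:2510.14887.

[16] H. Sang, B. Sun, X. Tan. Beyond a single optimal design: a dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651.

[17] P. Li, J. Yang, S. Ren. Learning for edge-weighted online bipartite matching with robustness guarantees. ICML 2023.

[18] M. Alshiekh et al. Safe reinforcement learning via shielding. AAAI 2018.

[19] D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT 2018.

[20] N. Devanur, K. Jain. Online matching with concave returns. STOC 2012.

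[21] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci., 1953.

[22] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[24] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.

[25] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Mach. Learn., 1999.

## A Related Work

### A.1 Families of competitive algorithms

For one-way trading, the safe states are implicit in the threat-based algorithm [6] and its adaptive version with predictions [7]. Balseiro, Kroer and Kumar [14] find the optimal trade-off for each predicted histogram of a single resource, using rising continuations as we do in Appendix B. Li, Christianson and Li [15] also seek optimality for each individual prediction. The papers [13, 16] give conditions under which a threshold or reserve function is competitive. Shields come from safe reinforcement learning [18], and [17] gives a sufficient shield for matching relative to an expert algorithm. We know of no earlier necessary and sufficient condition on arbitrary states of knapsack or matching.

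### A.2 Matching with predictions

Choo, Jin and Shin [5], improving on [4], give the best trade-offs we know for fractional matching with advice. At robustness $1-1/e$, their algorithms guarantee a $1-1/e$ fraction of the advice. Theorem 4.5 shows that this endpoint is optimal. Theorem 4.4 shows that it can be passed when instances are predicted.

### A.3 Techniques

The upper bound in Theorem 4.1 is the primal-dual analysis of water-filling [10, 11], started from an arbitrary state. The lower bound adapts the triangular instance [9]. Allocating an item by the conditional expectation of the offline solution is the posterior matching principle of [12], which recovers $1-1/e$. We use it in Appendices E and H. The function $\Gamma$ is modeled on Burkholder functions [19], and the volume argument in Appendix G follows [25].

We use Fan's minimax theorem [21] in the following form. Let $F(a,b)$ be real-valued, convex and lower semicontinuous in $a$ on a compact convex set, and concave in $b$ on a convex set. Then $\min_a\sup_bF=\sup_b\min_aF$.

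## B Proof of Theorem 3.1

Let $F(p)=\int_0^1q_p(s)\,ds$. This is the optimum after adding a unit-weight item of density $p$, and $F(0)=\mathsf{OPT}(\mathcal I)$. By Fubini's theorem, $\int_p^U dF(t)/t=\int_0^1\ln(U/q_p(s))\,ds$. Fix a real number $\omega$ and put $V'=V+\omega$. The formula in the theorem is at most $\omega$ exactly when
$$V'\ge\rho F(0)\qquad\text{and}\qquad\frac{\rho F(p)-V'}{p}+\rho\int_p^U\frac{dF(t)}t\le1-z\quad\text{for all }p\in[L,U].\tag{4}$$
We show that (4) holds if and only if some algorithm keeps $\rho\,\mathsf{OPT}-\mathsf{ALG}\le\omega$.

**Necessity.** The empty continuation gives the first inequality. For the second, present unit-weight items with densities $p=p_0<\dots<p_n=U$. Let $V_k$ be $\omega$ plus the algorithm's value after item $k$, so that $V_k\ge\rho F(p_k)$. The new weight packed is
$$\frac{V_0-V'}{p_0}+\sum_{k\ge1}\frac{V_k-V_{k-1}}{p_k}\le1-z.$$
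Every $V_k$ has a positive coefficient on the left. Replacing $V_k$ by $\rho F(p_k)$ and refining the partition gives (4).

**Sufficiency.** Put $G(p)=(\rho F(p)-V')^+$ and $\Phi(p)=G(L)/L+\int_L^p dG(t)/t$. The function $\Phi$ is continuous and nondecreasing. If $G(U)=0$, then $\Phi=0$. Otherwise, (4) at the least $p\ge L$ with $\rho F(p)\ge V'$ gives $\Phi(U)\le1-z$.

Let $y$ be the weight packed since the given state. From an item of weight $w$ and density $d$, pack $\min\{w,(\Phi(d)-y)^+\}$. This respects the capacity. Let $V^+$ be the value earned in this way, and consider the final $y$.

If $y<\Phi(L)$, every new item was fully packed. Then $\mathsf{OPT}\le F(0)+V^+$, so $\rho\,\mathsf{OPT}\le V'+V^+$.

Otherwise, let $p$ be the largest solution of $\Phi(p)=y$, and let $E=\sum w_i(d_i-p)^+$ over the new items. Then $\mathsf{OPT}\le F(p)+E$. New items of density above $p$ were fully packed. Position $u\in(0,y]$ was filled at a density $d\ge\Psi(u):=\min\{t:\Phi(t)\ge u\}$. Since $\Psi(u)\le p$, we have $d\ge\Psi(u)+(d-p)^+$. Integrating gives $V^+\ge\int_0^y\Psi+E=G(p)+E$. Again $\rho\,\mathsf{OPT}\le V'+V^+$. ∎

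## C Proof of Theorem 4.1

**Upper bound.** For later use we allow capacities $c_j$, with $z_j$ the fraction filled and $c_j-\mu_j$ in place of $1-\mu_j$ in (2). The argument applies to any starting loads. By duality,
$$\Pi+V=\min\Big\{\sum_iw_iu_i+\sum_jc_jp_j\ :\ u_i\ge0,\ \ p_j\ge g(z_j),\ \ u_i+p_j\ge\rho d_{ij}\Big\}.$$
Take an optimal solution. For a new item with weight $w$ and densities $d_j$, choose $\xi_j\in[0,1-z_j]$ on the eligible knapsacks to maximize $\sum_jc_j[d_j\xi_j-g(z_j+\xi_j)]$ subject to $\sum_jc_j\xi_j\le w$. Let $u\ge0$ be the multiplier of this constraint, and let $z_j'=z_j+\xi_j$.

Give the new item the dual value $u$, and raise each $p_j$ by $g(z_j')-g(z_j)$. Each $\xi_j$ maximizes $(d_j-u)\xi-g(z_j+\xi)$. Comparing with $\xi=0$ and using complementary slackness gives
$$\sum_jc_jd_j\xi_j\ge uw+\sum_jc_j\big(g(z'_j)-g(z_j)\big).$$
So $V$ rises at least as much as the dual objective.

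The new dual is feasible. If $z'_j=1$, then $p_j\ge\rho U$. If $z_j'<1$, optimality gives $u\ge(d_j-\psi(z_j'))^+$, so $u+g(z_j')\ge\rho d_j$ by (1).

Hence $\Pi$ does not increase. Since $\rho\,\mathsf{OPT}-V\le\Pi$ in every state, $W\le\Pi$.

**Lemma C.1.** *Let $I$ be a set of knapsacks with $g_0(z_j)\ge0$. The adversary can present $|I|$ unit items, eligible only within $I$, that have a perfect matching into $I$ of value $P$, while the algorithm earns an amount $V^+$ with*
$$\rho P-V^+\ge\sum_{j\in I}g(z_j)-\rho U.$$

*Proof.* Initially all of $I$ is active. In each step, let $\zeta$ be the least active load. Present an item eligible for all active knapsacks at density $d=\max\{L,\psi(\zeta)\}$. The algorithm packs some amount $a\le1$, which raises $\sum_{\text{active}}g(z_j)$ by at least $a\psi(\zeta)$. Then reserve a least loaded active knapsack for this item and deactivate it. Let $\zeta'$ be its load.

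The quantity $\rho P-V^++\sum_{\text{active}}g(z_j)$ changes by at least
$$\rho d-a(d-\psi(\zeta))-g(\zeta')\ \ge\ g(\zeta)-g(\zeta').$$
The next value of $\zeta$ is at least $\zeta'$. So the changes sum to at least $-g(1)=-\rho U$. ∎

**Lower bound.** With unit weights, (2) has an integral maximizer. Apply the lemma to the knapsacks that it leaves empty and that have $g(z_j)>0$. ∎

## D Proof of Theorem 4.3

Given a graph and an integer $k$, it is NP-hard to distinguish independence number $\alpha\le k$ from $\alpha\ge10k$ [22]. Let the graph have $n\ge k$ vertices, edge set $E$ and maximum degree $\Delta\ge1$. Put $w=1/(10\Delta)$. By taking disjoint copies, assume $wk\ge1$. Choose a rational $z$ with
$$(1-w)\ln2\le1-z\le(1-w/2)\ln2.$$
Then $0.3<z<0.4$ and $g(z)=e^{z-1}-\frac12\ge w/6$.

Create one knapsack per vertex and $n$ spare knapsacks. The state has the following items.

- One item of weight $zn$ is eligible everywhere. It was spread evenly over the vertex knapsacks.
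- Each edge gives an item of weight $w$, eligible for its endpoints. These were rejected.
- One item of weight $zn-w|E|-wk>0$ is eligible for the spares. It was rejected.

All items can be packed offline, with the two large items in the spares and each edge at either endpoint. Hence $V-\mathsf{OPT}(\mathcal I)/2=wk/2$.

Suppose $\alpha\ge10k$. Pack the edges outside a maximum independent set, and apply Lemma C.1 to that set. This gives $W\ge-wk/2+10kw/6-1/2>0$.

Suppose $\alpha\le k$. Run the algorithm of Appendix C from an imaginary state with no items and empty spares, in which each vertex knapsack has capacity $1-w$ and is filled to the fraction $1-\ln2$. Its free space is really available, and $g$ vanishes at all its loads. So on any continuation $\mathcal J$ it earns at least $\mathsf{OPT}'/2$, where $\mathsf{OPT}'$ is the optimum of $\mathcal J$ under these capacities.

By max-flow min-cut, $\mathsf{OPT}'$ equals the imaginary capacity of some set $C$ of knapsacks plus the weight of the items of $\mathcal J$ that are eligible outside $C$. Let $C$ contain $v$ vertices, spanning $h$ edges. Then $v-h\le\alpha$, and the same cut gives
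$$\mathsf{OPT}(\mathcal I\mathcal J)\le\mathsf{OPT}'+wv+\mathsf{OPT}(\mathcal I)-wh\le\mathsf{OPT}'+2V.$$
So the state is safe. ∎

## E Proof of Theorem 4.4

Here $\rho=1-1/e$ and $g(z)=e^{z-1}-1/e\ge z/e$. Put $h(z)=1-e^{z-1}$ and $H(z)=\int_0^zh=z-g(z)$. For a packing $\mu$, define
$$S(\mu)=\sum_j\big[H(z_j)-\mu_jh(z_j)\big],\qquad\Lambda(\mu)=\sum_j(1-\mu_j)g(z_j).$$
Since $h=\rho-g$,
$$-\Pi=\min_\mu S(\mu),\qquad V-\rho\,\mathrm{val}(\mu)=S(\mu)+\Lambda(\mu).\tag{5}$$
In particular, $S(\mu)$ is concave in the loads.

Merge the $K$ instances into a prefix tree whose nodes are items. Write $i\preceq T$ if $i$ lies on the path to $T$. A *plan* assigns a decision to each node, feasibly along every path. Let $z^T$ be the loads after node $T$. Let $m_k>0$ be the optimum of instance $k$, and put $\delta=c/\log_2(16K)$.

**Step 1: making all items packable.** Let $\hat w_i\le w_i$ be the increase in $\mathsf{OPT}$ caused by item $i$. Call a packing *full* if it packs exactly $\hat w_i$ of every item. We claim that the loads of any packing $\mu$ are dominated by those of a full packing. This is the Mendelsohn–Dulmage argument.

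View packings as flows from a source through items and knapsacks to a sink. Augmenting paths never reduce the flow on arcs at the source or the sink. So augmenting item by item gives a full maximum flow $\mu''$, and $\mu$ can be augmented to a maximum flow $\mu'$ with $\mu'_j\ge\mu_j$. The difference $\mu''-\mu'$ splits into cycles in the residual graph of $\mu'$. None contains both the source and the sink, since $\mu'$ is maximum. Adding the cycles through the source to $\mu'$ proves the claim.

Since $S$ is nonincreasing in each $\mu_j$, only full packings matter in (5). We therefore replace each $w_i$ by $\hat w_i$. We also cut each node into a path of *pieces* of weight at most $1/12$. A plan for the pieces gives a plan for the items. Instance $k$ now has total weight $m_k$.

**Step 2: minimax.** Fix a full packing $\mu^k$ of each instance $k$, and let $\Lambda_k=\Lambda(\mu^k)$ at the end of that instance. We seek a plan such that

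- $S(\mu)\ge0$ at every node $T$, for every full packing $\mu$ of its prefix;
- $S(\mu^k)+\Lambda_k-\delta m_k\ge0$ at the end of each instance $k$.

By (5) and Theorem 4.1, such a plan extends to the required algorithm.

It suffices to consider extreme packings, so there are finitely many constraints, each concave in the plan. By the minimax theorem, it is enough to satisfy each convex combination of them. So let $(T,\mu)$ be the node and packing of a random constraint, and let $q_k$ be the probability of the constraint for instance $k$. We need a plan with
$$\mathbb E\,S(\mu)+\sum_kq_k\Lambda_k\ \ge\ \delta\sum_kq_km_k.\tag{6}$$
Put $s_i=\Pr[i\preceq T]$ and $\nu_{ij}=\mathbb E[\mu_{ij}\mid i\preceq T]$. Discard nodes with $s_i=0$ and instances with $q_k=0$.

**Step 3: the plan.** At piece $i$, first pour weight $w_i/2$ continuously into the least loaded eligible knapsacks, stopping if all are full. The *level* $\ell_i$ is the least eligible load after this. Then add $\nu_{ij}/2$ to each knapsack $j$, truncating at load 1.

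The function $h$ is decreasing and $h(1)=0$. So this raises $\sum_jH(z_j)$ by at least $\frac12w_ih(\ell_i)+\frac12\sum_j\nu_{ij}h(z^i_j)$. Using $\sum_j\mu_{ij}=w_i$,
$$\mathbb E\,S(\mu)\ \ge\ \mathbb E\sum_{i\preceq T}\sum_j\mu_{ij}\Big[\tfrac12h(\ell_i)+\tfrac12h(z_j^i)-h(z_j^T)\Big].$$
For eligible $j$ we have $\ell_i\le z_j^i\le z_j^T$. Since $h'\le-1/e$, it follows that
$$\mathbb E\,S(\mu)\ge\frac1{2e}\sum_iG_i,\qquad G_i:=\mathbb E\Big[\mathbf 1_{i\preceq T}\sum_j\mu_{ij}(z_j^T-\ell_i)\Big]\ge0.\tag{7}$$

**Step 4: many pieces have intermediate level.** Call a piece *low* if $\ell_i<1/10$, *high* if $\ell_i>3/4$, and *middle* otherwise. Fix an instance $k$, with final loads $z$.

Each low piece pours half its weight below height $1/10$. So the low pieces weigh at most
$$2\sum_j\min\{z_j,\tfrac1{10}\}\le2\sum_j\Big[\frac{\mu^k_j}{10}+(1-\mu_j^k)z_j\Big]\le\frac{m_k}5+2e\Lambda_k.$$

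Let the high pieces weigh $y$. They can be fully packed, so at least $y$ knapsacks end above $3/4$. In each of these, at most one high piece adds load below height $3/4$, because it leaves the knapsack above that height. The other pieces therefore supply at least $3/4-1/12=2/3$ to each. Hence $2y/3\le m_k-y$, that is, $y\le3m_k/5$.

Put instance $k$ in *group* $a$ if $2^a\le m_k<2^{a+1}$. Let $\mathcal N_a$ be the set of pieces whose path, including the piece itself, has weight in $[2^{a-4},2^{a+1})$. Each piece lies in at most five such sets. The pieces of instance $k$ outside $\mathcal N_a$ weigh at most $m_k/16$. Therefore:

$(*)$ Either $\Lambda_k\ge m_k/100$, or the middle pieces of instance $k$ in $\mathcal N_a$ weigh at least $\big(\frac15-\frac1{16}-\frac{2e}{100}\big)m_k\ge m_k/15$.

**Step 5: gain on a predictable stretch.** Give node $i$ *rank* $r$ if $2^{r-1}<s_i\le2^r$. A node has at most one child of its own rank. So the tree splits into maximal downward paths of constant rank, which we call *segments*.

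Take a segment of rank $r$ with last node $b$. For $i$ in the segment, put $\bar\mu_{ij}=\mathbb E[\mu_{ij}\mid b\preceq T]$. Since $s_b\ge s_i/2$, we have $\nu_{ij}\ge\bar\mu_{ij}/2$.

Let $P$ be the set of middle pieces of instance $k$ that lie in this segment and in $\mathcal N_a$, and let $x_{kr}$ be their weight. For $i\in P$ and eligible $j$, the second half of the plan ensures
$$z_j^b\ \ge\ \ell_i+\frac14\sum_{i'\in P,\ i\preceq i'}\bar\mu_{i'j}.$$
Truncation does not affect this bound, because the right side is at most $3/4+1/4$. Every knapsack eligible for a piece of $P$ ends instance $k$ with load at least $1/10$, so there are at most $10m_k$ of them. Restrict (7) to the event $b\preceq T$ and apply Cauchy–Schwarz:
$$\sum_{i\in P}G_i\ \ge\ \frac{s_b}8\sum_j\Big(\sum_{i\in P}\bar\mu_{ij}\Big)^2\ \ge\ \frac{2^r\,x_{kr}^2}{160\,m_k}.\tag{8}$$

**Step 6: summation.** Fix a group $a$, and let $Q$ be the sum of its $q_k$. The instances of the group that meet a segment of rank $r$ all pass through its first node. Their $q_k$ therefore sum to at most $\min\{Q,2^r\}=2^r\lambda_r$, where $\lambda_r=\min\{1,Q2^{-r}\}$. Average (8) with weights $q_k/(2^r\lambda_r)$ and sum over segments. An instance meets at most one segment of each rank, so
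$$\sum_{i\in\mathcal N_a}G_i\ \ge\ \sum_{k\text{ in group }a}\frac{q_k}{160\,m_k}\sum_r\frac{x_{kr}^2}{\lambda_r}.$$

Call $k$ *heavy* if $q_k\ge Q/(2K)$. Heavy instances carry at least half of $Q$, and hence at least a quarter of the group's $\sum q_km_k$. A heavy instance meets only ranks with $2^r\ge Q/(2K)$. Over these ranks, $\sum_r\lambda_r\le\log_2(2K)+3=\log_2(16K)$. If the second case of $(*)$ holds, Cauchy–Schwarz gives
$$\sum_r\frac{x_{kr}^2}{\lambda_r}\ge\frac{m_k^2}{225\log_2(16K)}.$$

Now sum over groups, counting each $G_i$ at most five times, and use (7). Since $5\cdot2e\cdot160\cdot225<10^6$, every heavy instance contributes at least $10^{-6}q_km_k/\log_2(16K)$ to the left side of (6). In the first case of $(*)$, the term $q_k\Lambda_k$ alone does so. This proves (6) with $c=10^{-6}/4$.

**Limit on the gain.** Apply Lemma C.1 to $N$ empty knapsacks. The adversary produces one of $N!$ instances, on which $\mathsf{OPT}=N$ and $\mathsf{ALG}\le\rho N+1$. Take the largest $N$ with $N!\le K$. ∎

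## F Proof of Theorem 4.5

Keep the notation of (5). Apply Theorem 4.1, with no recommendations on the continuation. It gives a constant $\beta$ such that $S(\mu)\ge-\beta$ in every reachable state, for every packing $\mu$.

Fix $R$, and let $N$ be a large power of two. The adversary plays $R$ rounds. A round starts with a *pool* of all knapsacks not yet recommended, and repeats the following until the pool is empty.

1. Present an item $i$ eligible for the whole pool, and recommend a least loaded knapsack. Let $\ell_i$ be its load, and let $\delta_i$ be the amount the algorithm adds to it.
2. Remove that knapsack from the pool. Then remove a least loaded remaining knapsack, called the *decoy* of $i$.

Since $h'\le-1/e$, item $i$ raises $\sum_jH(z_j)$ by at most $h(\ell_i)-\delta_i^2/(2e)$. Its recommended knapsack stays at load $\ell_i+\delta_i$, and $h(\ell_i)-h(\ell_i+\delta_i)\le\delta_i$. Its decoy stays at some load $\ell_i'$ until the round ends. Within a round $\ell_i'\le\ell_{i+1}$, so the terms $h(\ell_i)-h(\ell_i')$ of that round sum to at most 1.

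Let $\Delta_r$ be the sum of the $\delta_i$ over the first $r$ rounds. At the end of round $r$, let $\mu$ match the items of that round to their decoys and all earlier items as recommended. Then
$$-\beta\le S(\mu)\le\Delta_{r-1}+1-\frac1{2e}\sum_{i\text{ in round }r}\delta_i^2.$$
By Cauchy–Schwarz, $\Delta_r\le\Delta_{r-1}+\sqrt{2eN(\Delta_{r-1}+\beta+1)}$. Since $\Delta_0=0$, we get $\Delta_R=o(N)$ for fixed $R$.

After round $R$, exactly $N2^{-R}$ knapsacks have not been recommended. Applying (5) to the recommended matching gives $V\le\rho N+\Delta_R+N2^{-R}$. Finally, give each remaining knapsack one item eligible only for it, and recommend it. The advice is now a perfect matching, and $\mathsf{ALG}\le(\rho+2^{1-R}+o(1))N$. ∎

## G Proof of Theorem 5.2

**(a)** Number the distinct instances in order of appearance, and let $k_t$ be the instance of round $t$. Let $\mathcal Q\subseteq[0,1]^K$ consist of the vectors dominated by the reward vector of an algorithm that stays safe. This set is convex, closed and downward closed.

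Start from $r_1=0$, and let $r_{t+1}$ be the Euclidean projection of $r_t+\eta\mathbf e_{k_t}$ onto $\mathcal Q$. By downward closure, the coordinates of unseen instances stay zero. So the projection, and an algorithm whose rewards dominate it, can be computed from the instances already seen, as in Corollary 5.1. Run that algorithm in the next round. The gradient ascent bound [23] gives regret at most $K/(2\eta)+\eta M/2$. Take $\eta=\sqrt{K/M}$.

**(b)** Let $C_t$ be the set of $\theta\in[-B,B]^D$ whose proposals on instance $t$ are feasible and keep every state safe. It is convex, and the reward $R_t(\theta)\in[0,1]$ is linear on it. In round $t$, draw $\theta$ with density proportional to $\exp(\eta\sum_{s<t}R_s)$ on $\bigcap_{s<t}C_s$, and run $A_\theta$ through the shield. This density is log-concave, so it can be sampled in polynomial time [24].

Let $Z_t$ be its normalizing constant and $\bar R_t$ the learner's expected reward. The learner earns at least $\mathbf 1_{C_t}R_t$, so Hoeffding's lemma gives
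$$Z_{t+1}/Z_t\le\exp(\eta\bar R_t+\eta^2/8).$$

Put $\kappa=1-1/\phi$ and $C_0=\mathbf e_1/\phi+[0,\kappa/D]^D$. Each $\theta\in C_0$ is nonnegative, has sum at most 1, and has $\theta_1\ge1/\phi$. So $A_\theta$ is feasible and $\phi$-degraded, and $C_0\subseteq C_t$ for all $t$.

Let $\theta^*$ be the comparator, with total reward $R^*$. The cube $(1-1/M)\theta^*+C_0/M$ lies in every $C_t$, and its points earn at least $R^*-1$. Hence
$$Z_{M+1}/Z_1\ge\big(\kappa/(2BDM)\big)^De^{\eta(R^*-1)}.$$
The regret is thus at most $1+D\ln(2BDM/\kappa)/\eta+\eta M/8$. Optimizing $\eta$ gives the claim. ∎

## H Proofs of Theorems 6.1 and 6.2

### H.1 Proof of Theorem 6.2

**Construction.** Let $\Gamma_0(x,\mu)=\rho f(\mu)-f(x)$, and let
$$\Gamma_{k+1}(x,\mu)=\sup\sum_r\lambda_r\min_{0\le\xi\le\nu_r}\Gamma_k(x+\xi\mathbf e_{\tau_r},\ \mu^r+\nu_r\mathbf e_{\tau_r}).\tag{9}$$
The supremum is over finite convex combinations $\mu=\sum_r\lambda_r\mu^r$, types $\tau_r$ and amounts $\nu_r\ge0$, with all arguments in $X$.

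By induction, $\Gamma_k$ is concave in $\mu$. It is also convex in $x$, and lower semicontinuous in $x$ on each finite set of types. Indeed, these two properties survive minimization over the compact range of $\xi$, sums and suprema.

The sequence is bounded and nondecreasing, so its limit $\Gamma$ has the same three properties. For fixed $x,\mu,\tau,\nu$, the sets
$$\{\xi\in[0,\nu]:\ x+\xi\mathbf e_\tau\in X,\ \ \Gamma_k(x+\xi\mathbf e_\tau,\mu+\nu\mathbf e_\tau)\le\Gamma(x,\mu)\}$$
are nonempty, compact and nested. So $\Gamma$ satisfies condition 3, with some $\xi$ witnessing the inequality. Any function satisfying conditions 1–3 dominates every $\Gamma_k$, so $\Gamma$ is the smallest.

**Upper bound.** Let $\Pi$ denote the supremum in the theorem. When an item arrives, divide $[0,1]$ into finitely many intervals, or *cells*, on which $x$ and all items are constant. By concavity, it suffices to consider packings that are constant on cells. Such a packing consists of a packing $\mu$ of the old items and an allocation $\nu$ of the new one.

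For decisions $\xi$ that are constant on cells, consider $\int\Gamma(x+\xi\mathbf e_\tau,\mu+\nu\mathbf e_\tau)$. For each fixed packing, condition 3 gives $\xi\le\nu$ for which this is at most $\Pi$. That decision is feasible, since $\int\xi\le\int\nu\le w$. By Fan's theorem, one decision works for all packings.

So the algorithm can keep $\Pi$ from increasing. Condition 1 gives $\rho\,\mathsf{OPT}-\mathsf{ALG}\le\Pi$ in every state.

**Lower bound.** We prove the following by induction on $k$. Let $J$ be an interval, let $\mu\in X$ and $\varepsilon>0$, and suppose the offline solution has a stock $|J|\mu$ that it may place anywhere in $J$. Then the adversary can present finitely many items, each of one type on one subinterval of $J$, in order of left endpoints, such that
$$\int_J\big[\rho f(\mu'(t))-f(x'(t))\big]dt\ \ge\ \int_J\Gamma_k(x(t),\mu)\,dt-\varepsilon|J|.$$
Here $x'$ is the algorithm's final allocation, and $\mu'$ is a packing of the stock and the new items.

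For $k=0$, spread the stock evenly and stop.

For the step to $k+1$, we may assume that $x$ is constant on $J$, since its constant pieces can be treated from left to right. Choose a term of (9) within $\varepsilon/2$ of the supremum. Cut $J$ into intervals $J_r$ of lengths $\lambda_r|J|$, and give $J_r$ the stock $|J_r|\mu^r$. Treat these intervals from left to right.

On $J_r$, present an item of type $\tau_r$ and weight $\nu_r|J_r|$. The algorithm answers with a function $\xi$ whose average is $\bar\xi\le\nu_r$. Add the item to the stock, and apply the induction hypothesis with $\varepsilon/2$. By convexity in $x$, the result is at least
$$|J_r|\big(\Gamma_k(x+\bar\xi\mathbf e_{\tau_r},\ \mu^r+\nu_r\mathbf e_{\tau_r})-\varepsilon/2\big).$$
Summing over $r$ completes the induction.

Now take a packing that nearly attains $\Pi$. Its old items may be moved freely within each cell, so they form a stock. Apply the claim to the cells from left to right, and let $k\to\infty$. This gives $W\ge\Pi$. ∎

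### H.2 Proof of Theorem 6.1

For the upper bound, use the argument of Appendix C with cells as knapsacks. On cells before time $a$, which no future vehicle can use, require only $p_j\ge0$.

For the lower bound, let the types be the densities in $[L,U]$. Let $X=\{x:|x|\le1\}$, where $|x|=\sum_dx_d$, and let $f(x)=\sum_dd\,x_d$. The adversary of Appendix H.1, run on the cells after $a$, presents legal vehicles in order of arrival. So it suffices to prove
$$\Gamma(x,\mu)\ge\rho f(\mu)+(1-|\mu|)\,g(|x|)-f(x).\tag{10}$$

Put $\tilde g(x)=\Gamma(x,0)+f(x)\ge0$ and $\Delta=\sup_x[g(|x|)-\tilde g(x)]$. Suppose $\Delta>0$. Take any $x$ whose load $z=|x|$ has $g(z)>0$. Let $d=\max\{L,\psi(z)\}$ and $\varepsilon\in(0,1)$. By conditions 3, 2 and 1, there is $\xi\le\varepsilon$ such that $x'=x+\xi\mathbf e_d$ satisfies
$$\Gamma(x,0)\ \ge\ \Gamma(x',\varepsilon\mathbf e_d)\ \ge\ \varepsilon\big(\rho d-f(x')\big)+(1-\varepsilon)\Gamma(x',0).$$
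Therefore
$$\tilde g(x)\ \ge\ \varepsilon\rho d-\xi d+(1-\varepsilon)\big(g(z)+\xi\psi(z)-\Delta\big)\ \ge\ g(z)-\varepsilon^2U-(1-\varepsilon)\Delta.$$
The last step uses that the middle expression is least at $\xi=\varepsilon$, and that $g(z)=\rho d-d+\psi(z)$. Taking the supremum over $x$ gives $\Delta\le\varepsilon U$ for every $\varepsilon$, a contradiction.

This proves (10) for $\mu=0$. For other $\mu$, write $\mu=|\mu|\cdot(\mu/|\mu|)+(1-|\mu|)\cdot0$ and apply conditions 2 and 1. ∎
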